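# Stochastic Cubic Newton Needs Doubly Exponential Batches for Softmax Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic cubic regularized Newton (SCRN) has a better sample complexity bound than stochastic policy gradient when the expected return is uniformly gradient dominated. It has also been reported to escape the plateaus of tabular softmax policies, which satisfy only a non-uniform form of that property. We determine its worst-case behavior on these policies. For every large batch size $m$, we construct a Markov decision process with $O(\log\log m)$ states, effective horizon $O(\log\log m)$ and $(\log\log m)^{O(1)}$ actions on which SCRN, with high probability, stays $1/4$-suboptimal forever. The initial policy and the initial state distribution are both uniform, and increasing the cubic penalty does not help. Conversely, a doubly exponential batch suffices on every instance. Finally, exact derivatives of any fixed order do not remove the plateaus. Regularized Taylor methods need doubly exponentially many iterations, and exponentially many under every adaptive rule with bounded steps.

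## 1 Introduction

We consider the policy optimization problem
$$\max_\theta\ J(\theta):=\mathbb E_{\pi_\theta}\Big[\sum_{t\ge0}\gamma^t r(s_t,a_t)\Big],\qquad \pi_\theta(a|s)=\frac{e^{\theta_{sa}}}{\sum_b e^{\theta_{sb}}},\tag{1}$$
in a finite Markov decision process (MDP).

Masiha, Salehkaleybar, He, Kiyavash and Thiran [1] analyzed SCRN under the weak gradient dominance condition $J^*-J(\theta)\le\epsilon'+\tau_J\|\nabla J(\theta)\|$. For $\epsilon'=0$ they obtained $\tilde O(\epsilon^{-2.5})$ samples, against $\tilde O(\epsilon^{-3})$ for stochastic policy gradient (SPG). Their tabular experiments use the policies in (1). There, SCRN quickly leaves plateaus on which SPG stalls.

Their theorem does not cover these experiments. For softmax policies, $\tau_J$ depends on the current probabilities of the optimal actions [3], and hence on the path taken by the algorithm. For exact policy gradient, this dependence hides a doubly exponential running time [4]. Does second-order information remove this obstacle? More basically, how many samples does SCRN need to solve (1)?

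We answer both questions.

- **Smaller batches fail forever.** For every sufficiently large $m$, there is an MDP of size $(\log\log m)^{O(1)}$ on which SCRN with batch size $m$ never finds a good policy, with probability at least $0.99$ (Theorem 1).
- **Doubly exponential batches suffice.** We prove a global guarantee for SCRN on (1) that has no gradient dominance assumption and no instance-dependent constant (Theorem 2). SPG, in contrast, succeeds with one trajectory per step if its step size is small enough.
- **Higher order does not help.** With exact derivatives, regularized Taylor methods of every fixed order need doubly exponentially many iterations. Trust-region methods and other adaptive rules with bounded steps need exponentially many (Theorem 3).

**Table 1.** Worst case for constant accuracy on MDPs with effective horizon $O(n)$ and $n^{O(1)}$ states and actions.

| Method | Earlier work | This paper |
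|---|---|---|
| SCRN, batch size $m$ | second-order stationarity [8] | fails for $m_0\le m\le e^{n^n}$; succeeds for some $m=e^{n^{O(n)}}$ |
| Exact order $\nu$, penalty bounded below | doubly exponential for $\nu=1$ [4] | at least $e^{n^n}$ iterations for every $\nu$ |
| Exact order $\nu$, adaptive bounded steps | instance-dependent linear rate for $\nu=1$ [5] | at least $n^n$ iterations for every $\nu$ |

### 1.1 Related work

**Softmax policy gradient:** Agarwal et al. [2] proved asymptotic convergence of exact policy gradient, and polynomial rates with a log barrier or natural gradients. Like them, we use monotonicity of the values and conservation of the sum of the logits. The closest lower bound is due to Li, Wei, Chi and Chen [4], for exact policy gradient with a small constant step. Our MDP borrows their idea of a chain in which a decoy action raises the waiting time to a power at each stage. Their construction has three actions per state. Ours has more, and its analysis tolerates the errors caused by curvature and sampling. Mei et al. [5] bounded the Hessian by the gradient norm, and Lemma 2 extends this to all orders.

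**Premature commitment:** Chung et al. [6] and Mei et al. [7] showed that natural or normalized gradient updates from single samples can commit to a wrong bandit arm with positive probability. Lemma 1 is an effect of the same kind. We show that for SCRN it occurs with high probability, from the uniform policy, and at batch sizes doubly exponential in the horizon.

**Cubic regularization:** The method is due to Nesterov and Polyak [9], and its stochastic version was analyzed in [10]. Maniyar et al. [8] proved second-order stationarity guarantees in reinforcement learning. It was recently shown that uniform weak gradient dominance with $\epsilon'=0$ forces every policy in the class to be optimal [11]. This makes guarantees without that assumption all the more relevant.

### 1.2 Notations

$\|\cdot\|$ is the Euclidean or operator norm, and $u_+=\max\{u,0\}$. A superscript $+$ denotes the value after one step. The letters $C$, $n_0$ and $m_0$ denote absolute constants. A first time that does not occur is $\infty$.

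## 2 Setup

The MDP has $S$ states, at most $K\ge2$ actions per state, and effective horizon $h=1/(1-\gamma)$.

**Assumption 1.** The initial state is uniform, and $\sum_t\gamma^t|r(s_t,a_t)|\le1$ along every trajectory.

The second condition only fixes the scale of the rewards. Let $V,Q$ and $A=Q-V$ be the value, action-value and advantage functions of $\pi=\pi_\theta$. Then $g:=\nabla J(\theta)$ is given by
$$g_{sa}=d(s)\pi(a|s)A(s,a),\qquad d(s):=\sum_t\gamma^t\,\mathbb P(s_t=s)\in[1/S,\,h].$$

We use the estimators of [1, Section 4.1]. For a trajectory truncated at length $\mathsf H$, put
$$\Phi=\sum_{t<\mathsf H}\Big(\sum_{t\le t'<\mathsf H}\gamma^{t'}r(s_{t'},a_{t'})\Big)\log\pi_\theta(a_t|s_t),\qquad \xi=\sum_{t<\mathsf H}\nabla\log\pi_\theta(a_t|s_t).$$

> **Algorithm 1 (SCRN).** Start from $\theta_0=0$. For $t=0,1,\dots$:
> 1. Choose $M_t>0$, possibly as a function of the past.
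> 2. Draw $m$ independent trajectories from $\pi_{\theta_t}$.
> 3. Let $\hat g$ be the average of $\nabla\Phi$, and $\hat H$ the symmetric part of the average of $\nabla\Phi\,\xi^\top+\nabla^2\Phi$.
> 4. Let $\Delta_t$ maximize $\langle\hat g,\Delta\rangle+\frac12\langle\Delta,\hat H\Delta\rangle-\frac{M_t}6\|\Delta\|^3$, and set $\theta_{t+1}=\theta_t+\Delta_t$.

The optimality condition of the sub-problem is
$$v:=\hat g+\hat H\Delta_t=\lambda\Delta_t,\qquad \lambda:=M_t\|\Delta_t\|/2.\tag{2}$$

## 3 SCRN under softmax parameterization

### 3.1 Smaller batches fail forever

**Definition 1 (the MDP $\mathcal M_n$).** Let $\gamma=1-1/(4n)$, $\bar\Lambda=n^{30}$ and $F=\bar\Lambda^{200}$. There are $S=2n+10$ states.

- State $\odot$ is absorbing. States $\oplus$ and $\ominus$ pay $+1$ and $-1$ and lead to $\odot$. These three states have one action each, and all other rewards are zero.
- State $0$ has an action *go* leading to $\oplus$, and $F$ actions *stop* leading to $\odot$.
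- State $j\in\{1,\dots,n+1\}$ has parameters $(k,\Lambda)$. They equal $(n,\bar\Lambda)$ for $j\le n$, and $(n^3,n^4)$ for $j=n+1$. To *advance with risk $c$* means to move to $\ominus$ with probability $c$, and to $j-1$ otherwise. The actions are:
  - $k$ copies of *stop*, leading to $\odot$;
  - *go*, which advances with risk $\Lambda^{-1}$;
  - *lure*, which with probability $\Lambda^{-9}$ advances with risk $\Lambda^{-8}$, and otherwise leads to $\odot$.
- The other $n+5$ states have one action, leading to state $n+1$.

We call state $n+1$ the *trap*. At a given state, $x$ and $w$ denote the logits of go and lure, and $p$ and $q$ their probabilities. The total probability of the stops is $z$.

For large $n$, always playing go is optimal, and $V^*(j)\ge0.7$ for $0\le j\le n+1$. Also $V(n+1)\le p+n^{-36}$, and half of the states lead to the trap. Therefore
$$p\le1/100\text{ at the trap}\quad\Longrightarrow\quad J^*-J(\theta)\ge1/4.\tag{3}$$

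**Theorem 1.** *Let $n\ge n_0$, $\mathsf H\ge n+4$ and $n^{n+1}\le\log m\le4n^{n+2}$. Run Algorithm 1 on $\mathcal M_n$ with any rule satisfying $M_t\ge n^C$. With probability at least $0.99$,*
$$J^*-J(\theta_t)\ge1/4\qquad\text{for all }t\ge0.$$

These ranges of $m$ cover all $m\ge m_0$, and $n\le\log\log m$ in each of them.

The proof has two parts. First, go is a bad action at state $j$ until state $j-1$ has been solved. By then its logit is very low, and lure takes over instead. Each stage raises the waiting time to roughly the power $n$. After $n$ stages, go at the trap is so unlikely that it cannot recover before the batches cease to contain rare actions.

Second, a batch without rare actions reinforces the favored actions. The cubic step takes a square root of this small signal, which makes it outweigh the occasional informative batch. To state this precisely, let $a_j$ be go for $j\le n$ and lure for $j=n+1$, and put
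$$Y_j=\sum_{a\ne a_j}e^{\theta_{ja}-\theta_{ja_j}},\qquad Y=\sum_{j=0}^{n+1}Y_j,\qquad \alpha=n^{-39},\qquad\beta=n^{-270}.$$

**Lemma 1.** *In the setting of Theorem 1, let $x,p$ refer to the trap. Suppose that $Y\le1/100$, and that either $p\le\beta Y$ or $Y\le\beta/m$. Put $\sigma=\sqrt{Y/M_t}$. Conditionally on the past,*
$$\mathbb E[Y^+]\le(1-\alpha\sigma/10)\,Y,\qquad \mathbb E[(x^+-x)_+]\le7\alpha^{3/2}\sigma.$$

**Remark 1.** Dividing the rewards by $n^C$ is equivalent to multiplying $M_t$ by $n^C$. So Theorem 1 also holds for all $M_t\ge1$, with gap $n^{-C}/4$.

**Remark 2.** The instance satisfies the boundedness and smoothness assumptions of [1, Theorem 4], and has no function approximation error. It lacks only uniform gradient dominance. The non-uniform version of [3] therefore cannot replace that assumption.

### 3.2 Doubly exponential batches suffice

**Theorem 2.** *Let $\epsilon\in(0,1)$. There are numbers*
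$$M_0=(SKh/\epsilon)^{O(1)},\qquad W=(2S)^{K^{O(h\log(2/\epsilon))}}$$
*such that the following statements hold for every MDP satisfying Assumption 1, with $\mathsf H=\lceil W\rceil$.*

*(i) If $M_t=M\ge M_0$ and $m\ge W^{CK}\log M$, then with probability at least $0.99$ Algorithm 1 has an iterate $t\le MW$ with $J^*-J(\theta_t)\le\epsilon$.*

*(ii) SPG from $\theta_0=0$, with one trajectory per step and a small enough constant step size, reaches such an iterate with probability at least $0.99$.*

For $h=4n$, $S,K=n^{O(1)}$ and a constant $\epsilon<1/4$, Theorems 1 and 2 place the critical batch size at $\log\log m=\Theta(n\log n)$. They also separate the two algorithms. Short steps can replace large batches for SPG, but not for SCRN.

## 4 Exact derivatives of any order

**Definition 2.** A *Taylor method of order $\nu$* starts from $\theta_0=0$. Each step $\Delta_t$ maximizes the degree-$\nu$ Taylor polynomial of $J$ at $\theta_t$ over the ball of radius $\|\Delta_t\|$. The method is *regularized* if $\Delta_t$ maximizes that polynomial minus $M_t\|\Delta\|^{\nu+1}/(\nu+1)!$.

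Order one contains policy gradient with any step sizes. Order two contains cubic Newton, adaptive cubic regularization and Euclidean trust-region methods, with exact sub-solvers.

**Theorem 3.** *Fix $\nu\ge1$. For all large $n$ and all $R\ge1$, there is an MDP satisfying Assumption 1, with $h=4n$ and $(nR)^{O_\nu(1)}$ states and actions, on which reaching $J^*-J(\theta_t)<1/4$ requires*

*(i) $t\ge n^n$ for every Taylor method of order $\nu$ with all $\|\Delta_t\|\le R$;*

*(ii) $t\ge e^{n^n}$ for every regularized method of order $\nu$ with all $M_t\ge1/R$.*

The radii and penalties may be chosen with full knowledge of the MDP.

## 5 Conclusion

On tabular softmax policies, the batch size that SCRN needs is doubly exponential in the horizon. Exact derivatives of any fixed order do not restore a polynomial running time.

These are asymptotic worst-case results, and they use duplicated actions with equal initial logits. We have not treated growing batches or estimators with a baseline. We also leave open step bounds that are large compared with the size of the MDP, since $R$ is fixed before the MDP in Theorem 3.

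## References

[1] S. Masiha, S. Salehkaleybar, N. He, N. Kiyavash, P. Thiran. Stochastic second-order methods improve best-known sample complexity of SGD for gradient-dominated functions. NeurIPS, 2022.

[2] A. Agarwal, S. Kakade, J. Lee, G. Mahajan. On the theory of policy gradient methods: Optimality, approximation, and distribution shift. JMLR, 2021.

[3] J. Mei, C. Xiao, C. Szepesvári, D. Schuurmans. On the global convergence rates of softmax policy gradient methods. ICML, 2020.

[4] G. Li, Y. Wei, Y. Chi, Y. Chen. Softmax policy gradient methods can take exponential time to converge. arXiv:2102.11270.

[5] J. Mei, Y. Gao, B. Dai, C. Szepesvári, D. Schuurmans. Leveraging non-uniformity in first-order non-convex optimization. ICML, 2021.

[6] W. Chung, V. Thomas, M. Machado, N. Le Roux. Beyond variance reduction: Understanding the true impact of baselines on policy optimization. ICML, 2021.

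[7] J. Mei, B. Dai, C. Xiao, C. Szepesvári, D. Schuurmans. Understanding the effect of stochasticity in policy optimization. NeurIPS, 2021.

[8] M. P. Maniyar, A. Mondal, Prashanth L. A., S. Bhatnagar. A cubic-regularized policy Newton algorithm for reinforcement learning. arXiv:2304.10951.

[9] Y. Nesterov, B. Polyak. Cubic regularization of Newton method and its global performance. Mathematical Programming, 2006.

[10] N. Tripuraneni, M. Stern, C. Jin, J. Regier, M. Jordan. Stochastic cubic regularization for fast nonconvex optimization. NeurIPS, 2018.

[11] Beyond uniform Fisher non-degeneracy: Exploratory compatible regression for policy optimization. arXiv:2612.38297.

## A Appendix

### A.1 Lemmas for general MDPs

Throughout, $B=24hS^2K$.

**Lemma 2.** *Let $f$ be $J$ or the map $\theta\mapsto V(s_0)$, and let $P_i(u)=\nabla^{i+1}f(\theta)[u]^i/i!$. There is a vector $G\ge0$ with $G_{sa}\le B\pi(a|s)$ and $\|G\|\le B\min\{1,\|g\|\}$ such that*
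$$|P_i(u)_{sa}|\le G_{sa}(B\|u\|)^i\qquad\text{for all }i\ge0\text{ and complex }u.$$
*Moreover, $\sum_iP_i(u)=\nabla f(\theta+u)$ when $B\|u\|<1$.*

*Proof.* Let $u$ be complex with $\|u\|_\infty\le r_0:=1/(8h)$. Primes denote quantities at $\theta+u$. We have
$$|\pi'/\pi-1|\le\frac{2(e^{r_0}-1)}{2-e^{r_0}}\le3r_0.$$
So the discounted transition matrix $\gamma P_{\pi'}$ has absolute row sums at most $1-1/(2h)$. Hence $f$ is holomorphic on this polydisc, and $\|(I-\gamma P_{\pi'})^{-1}\|_\infty\le2h$.

Put $\omega=\max_s\sum_a\pi(a|s)|A(s,a)|$, so that $\omega\le\min\{2,S\sqrt K\|g\|\}$. The identity
$$V'-V=(I-\gamma P_{\pi'})^{-1}\Big[\sum_a(\pi'-\pi)(a|\cdot)A(\cdot,a)\Big]$$
gives $\|V'-V\|_\infty\le\omega$, and thus $|A'-A|\le2\omega$. The policy gradient formula now yields
$$|\partial_{sa}f(\theta+u)|\le G_{sa}:=6h\,\pi(a|s)\big(|A(s,a)|+\omega\big).$$
Since $\|G\|_1\le12hS\omega$, the bounds on $G$ hold. Cauchy's estimate along complex lines gives the rest. ∎

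In particular, the gradient and Hessian of $J$ are bounded and Lipschitz, with constants $B^{O(1)}$.

**Definition 3.** Let $\rho\in(0,1]$ and $\delta=\rho/(20B^2)$. A finite or infinite sequence starting at $\theta_0=0$ is *$\rho$-accurate* if each step has the form $\Delta_t=\eta_tv$ with $\eta_t>0$ and
$$\sum_av_{sa}=0,\qquad|v_{sa}-g_{sa}|\le\delta\pi(a|s),\qquad\|v-g\|\le\delta\|g\|,\qquad\|\Delta_t\|\le\delta.$$
Its *clock* is $\tau_t=\sum_{i<t}\eta_i$.

Along such a sequence, the logits of each state sum to zero, and
$$v_{sa}=d(s)\pi(a|s)\big(A(s,a)+e_{sa}\big),\quad|e_{sa}|\le\rho,\qquad |v_{sa}|\le3d(s)\pi(a|s).\tag{4}$$

**Lemma 3.** *Along a $\rho$-accurate sequence:*

*(a) $V_{t'}(s)\ge V_t(s)-\rho$ for all $s$ and $t'\ge t$;*

*(b) at a state with $k\ge2$ actions, every logit is at least $-\frac{k-1}k\log(1+12h\tau_t)$;*

*(c) if $g_0\neq 0$, then $\|g_t\|^{-1}\le\|g_0\|^{-1}+8B^2\tau_t$.*

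*Proof.* (a) By Lemma 2, $\|\nabla f\|\le B\|g\|$, and $\nabla f$ changes by at most $2B^2\|\Delta\|\|g\|$ along a step. Hence
$$f^+-f\ge\eta\big(\langle\nabla f,g\rangle-5B^2\delta\|g\|^2\big)=\eta\big(\langle\nabla f,g\rangle-\rho\|g\|^2/4\big).$$
Taking $f=J$ gives $\sum_t\eta_t\|g_t\|^2\le4$. For $f=V(s)$, each coordinate of $\nabla f$ is a nonnegative multiple of that of $g$. So $\langle\nabla f,g\rangle\ge0$, and summing proves (a).

(b) Let $b=k/(k-1)\le2$. Some other logit is at least $-\theta_{sa}/(k-1)$, so $\pi(a|s)\le e^{b\theta_{sa}}$. Thus $e^{-b\theta_{sa}}$ grows in one step by at most $4|\Delta_{sa}|e^{-b\theta_{sa}}\le12h\eta$.

(c) Use $\|g^+\|\ge(1-2B^2\|\Delta\|)\|g\|$ and $\|\Delta\|\le\min\{\delta,2\eta\|g\|\}$. ∎

**Lemma 4.** *Consider a $\rho$-accurate sequence, a number $\kappa\in[2\rho,1]$, and an action $*$ at a state $s$ with $k\ge2$ actions. Let $t_1$ be the first time $t\ge t_0$ with $A_t(s,*)<\kappa$. Put $\Gamma=10^3Shk^2/\kappa^2$. Then*
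$$1+\tau_t\le\Gamma^k(1+\tau_{t_0})^{k-1}\ \text{ for }t\le t_1,\qquad V_t(s)\ge Q_{t_0}(s,*)-2\kappa\ \text{ for }t\ge t_1.$$

*Proof.* The second claim follows by applying Lemma 3(a) twice. For the first, drop the index $s$ and put
$$\ell=\tfrac{k-1}k\log(1+12h\tau_{t_0})+\log(6ek/\kappa).$$
For $t_0\le t<t_1$ we have $v_*\ge d\pi_*\kappa/2$, so $\theta_*$ increases. Call an action *low* if $\theta_a\le1-\ell$. By Lemma 3(b) at time $t_0$, a low action has $\pi_a\le\pi_*\kappa/(6k)$. Hence $\sum_{a\text{ low}}|\Delta_a|\le\Delta_*$.

The potential $\sum_{a\ne*}(\theta_a+\ell)_+$ therefore changes in one step by at most
$$\sum_{a\ne*}\Delta_a+\sum_{a\text{ low}}|\Delta_a|\le0.$$
At time $t_0$ it equals $(k-1)\ell-\theta_*\le k\ell$. So $\theta_a\le(k-1)\ell$ for all $a\ne*$ throughout.

Since $A_*\ge\kappa$ forces $1-\pi_*\ge\kappa/2$, we get $\sum_ae^{\theta_a}\le2ke^{(k-1)\ell}/\kappa$. Thus $e^{-\theta_*}$ decreases in each step by at least
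$$\tfrac12e^{-\theta_*}\Delta_*\ge\eta\,\kappa^2e^{-(k-1)\ell}/(8Sk).$$
It starts below $e^\ell$. Hence $\tau_t-\tau_{t_0}\le8Sk\kappa^{-2}e^{k\ell}$, which implies the claim. ∎

### A.2 Accurate sequences on $\mathcal M_n$

Here $n$ is large and $\rho=\bar\Lambda^{-20}$. We consider $\rho$-accurate sequences that are *symmetric*, meaning that the stops of each state share one logit $y$. The coordinates of $v$ at that state are $v_x,v_w,v_y$. Each of the states $0,\dots,n+1$ is visited at most once, so $d\le1$ there.

**Lemma 5.** *Let $\ell_t=\log(1+B\tau_t)$. All logits lie in $[-\ell_t,3\ell_t]$. In particular, all probabilities are at least $e^{-4\ell_t}/K$.*

*Proof.* The lower bound is Lemma 3(b). At a state with $k$ stops, let $\Sigma=-ky$ be the sum of the one or two other logits. Then $z\le ke^{-\Sigma/2}$, and $\Sigma$ grows by at most $3\eta z$ per step. So $e^{\Sigma/2}$ grows by at most $3k\eta$, giving $\Sigma\le2\ell_t$. Together with the lower bound, this bounds $x,w,y$ from above. ∎

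Fix a state $j\in\{1,\dots,n+1\}$ with parameters $(k,\Lambda)$, and put $U=V(j-1)$. Define three times:

- $t_j$ is the first time with $U>\Lambda^{-8}/2$, and $X_j=\log\tau_{t_j}$;
- $t'$ is the first time with $U>\Lambda^{-1}/2$;
- $t''$ is the first time $t\ge t'$ with $z<\Lambda^{15}p$.

**Lemma 6.** *We have $t_1\le\dots\le t_{n+1}$ and $X_1\ge199\log\bar\Lambda$. At state $j$:*

*(a) for $t\le t_j$, $p\le1/k$;*

*(b) for $t_j\le t\le t''$, $q\ge\Lambda^{15}p$ and $x\le-\frac k{k+2}(X_j-4\log\Lambda)+\Lambda^{-3}(w-x)$;*

*(c) for $t'\le t<t''$, $v_w\ge\Lambda^{-11}d\min\{q,z\}\ge\Lambda^4dp$;*

*(d) at $t''$, $w-x\ge k(1-\Lambda^{-2})(X_j-19\log\Lambda)$.*

*Proof.* At state $0$, while $x\le1$ we have $V(0)\le p\le e^2/F$ and $v_x\le23/F$. Hence $\tau_{t_1}\ge F/23$, which gives the bound on $X_1$.

At state $j$, the stops have value zero. The values of go and lure are
$$Q_x=\gamma\big((1-\Lambda^{-1})U-\Lambda^{-1}\big),\qquad Q_w=\Lambda^{-9}\gamma\big((1-\Lambda^{-8})U-\Lambda^{-8}\big).$$
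Their advantages are $(1-p)Q_x-qQ_w$ and $(1-q)Q_w-pQ_x$. Since the logits sum to zero,
$$-(k+2)x=k(y-x)+(w-x).\tag{5}$$
Before $t'$ we have $Q_x\le-0.45/\Lambda$. Also, $x\le0$ implies $p\le1/2$. So (4) and induction give
$$x\le0\quad\text{and}\quad v_x\le-dp/(5\Lambda)\qquad\text{for }t<t'.\tag{6}$$

*Step 1: before $t_j$.* Here $Q_w\le-0.45\Lambda^{-17}$. Thus $V(j)<0$, which proves $t_j\le t_{j+1}$.

We show by induction that $y$ increases and $w\le y$. These properties and (6) imply $z\ge1/2$. Then (4) gives $v_w\le dqp|Q_x|$, so
$$kv_y=-v_x-v_w\ge dp\,(z|Q_x|-2\Lambda^{-9})>0.$$
If $w<y-1/2$, one step cannot reverse their order. Otherwise $z/(2k)\le q\le z/k$, and $V(j)<0$ gives
$$v_w-v_y\le d\,(qQ_w+2\rho z/k)<0.$$
This completes the induction and proves (a).

By (6), $e^{y-x}=z/(kp)$ grows in each step by at least $\eta dz/(5k\Lambda)\ge\eta\Lambda^{-4}$. Hence
$$e^{y-x}\ge\tau_t\Lambda^{-4}\qquad\text{for }t\le t_j.\tag{7}$$

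*Step 2: lure stays ahead of go until $t'$.* Let $t^\circ\le t_1$ be the first time with $\tau_t\ge\bar\Lambda^{13}$. By (7), $V(i)\ge-2\bar\Lambda^{-9}$ at that time for all $i\le n$. By Lemma 3(a), $U\ge-\Lambda^{-8}$ from then on. By Lemma 3(b) at time $t^\circ-1$, we have $w\ge-14\log\bar\Lambda$ at time $t^\circ$.

For $t^\circ\le t<t'$, (4) gives $v_w\ge-3dq\Lambda^{-17}$. Put $D=15\log\Lambda$. If $w-x\le D+1$, then
$$v_w\ge-9dp\Lambda^{-2}\ge v_x/2,$$
so neither $w-x$ nor $w-x/2$ decreases. If $w-x>D+1$, it remains above $D$ after the step. By induction,
$$w-x\ge\min\{D,\ -x/2-14\log\bar\Lambda\}\qquad\text{for }t^\circ\le t\le t'.$$
Together with (5), (7) and $X_j\ge X_1$, this gives $-x\ge100\log\bar\Lambda$ at $t_j$. Since $x$ keeps decreasing, $w-x\ge D$ on $[t_j,t']$. Applying (5) and (7) again proves (b) on this interval.

*Step 3: lure takes over.* From $t'$ on, $U\ge1/(3\Lambda)$ by Lemma 3(a), so $Q_w\ge\Lambda^{-10}/4$. Let $t'\le t<t''$ and assume $q\ge\Lambda^{15}p$.

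- If $q\le1/2$, then (4) gives $v_w\ge dq\Lambda^{-11}$.
- If $q>1/2$, then $V(j)-\rho\ge2\Lambda^{-11}$. So $v_w=-kv_y-v_x\ge2dz\Lambda^{-11}-3dp\ge dz\Lambda^{-11}$.

This proves (c) at time $t$. Since $|v_x|\le3dp$, the difference $w-x$ increases, and $v_x\le\Lambda^{-3}(v_w-v_x)$. So (b) and (c) follow by induction.

At $t''$ we have $y-x<D$. Substituting this and (b) into (5), and using $k+2\le\Lambda$, gives
$$(1+\Lambda^{-2})(w-x)\ge k(X_j-19\log\Lambda).$$
This implies (d). ∎

**Lemma 7.** *There is a time $t_*\le\infty$, determined by the sequence up to that time, with the following properties.*

*(a) For all $t\le t_*$, we have $\log(1+\tau_t)=O(n^n\log n)$, and $p\le1/n$ at the trap.*

*(b) If $t_*$ occurs, then at that time $\log\tau_t\ge n^n\log n$, $Y\le1/n$, and $x\le-n^n$ at the trap.*

*Proof.* *Lower bound on the clock.* Fix $j\le n$. On $[t_j,t'']$, Lemma 6(b) gives $V(j)\le p+\Lambda^{-9}\le2\Lambda^{-9}$. Hence $t_{j+1}$ can occur only after $t''$.

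At $t''$ we have $1-q\le2\Lambda^{15}e^{-(w-x)}$. At $t_{j+1}$ we have $1-q\ge p\ge\Lambda^{-9}$. Every coordinate of $v$ at state $j$ is at most $3(1-q)$ in absolute value. So $1-q^+\le(1-q)e^{6\eta(1-q)}$, and $1/(1-q)$ falls by at most $6\eta$ per step. Lemma 6(d) now gives
$$X_{j+1}\ge b\,(X_j-20\log\bar\Lambda),\qquad b=n(1-\bar\Lambda^{-2}).$$
Therefore
$$X_{n+1}\ge b^n(X_1-40\log\bar\Lambda)\ge n^n\log n.\tag{8}$$

*Time to solve the chain.* Let $\kappa=n^{-5}$, and let $\bar t_0$ be the first time with $p\ge1-\kappa$ at state $0$. Until then, $x$ increases there, $v_x\ge\kappa/(2S(F+1))$, and $x\le\log(F/\kappa)$. So the clock is $n^{O(1)}$ up to $\bar t_0$.

Apply Lemma 4 to go at states $1,\dots,n$ in turn, obtaining times $\bar t_1\le\dots\le\bar t_n$. Each application multiplies the bound on $\log(1+\tau)$ by $n+1$ and adds $O(n\log n)$. Thus $\log(1+\tau_t)=O(n^n\log n)$ up to $\bar t_n$.

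From $\bar t_n$ on, $V(j)\ge V^*(j)-2(n+1)\kappa$ for all $j\le n$. Hence $1-p\le4(n+1)\kappa$ at these states.

*The trap.* From now on all quantities refer to the trap, where $t'\le\bar t_n$. Let $t_*$ be the first time $t\ge\bar t_n$ with $z\le n^{-2}$.

For $\bar t_n\le t<\min\{t_*,t''\}$, Lemma 6(c) shows that $y$ decreases while $w$ and $w-x$ increase. So $q$ increases. With $\ell=\ell_{\bar t_n}$, Lemma 5 then gives $v_w\ge n^{-O(1)}e^{-4\ell}$. During this period $w-y$ lies in $[-4\ell,\log n^5]$. So the period adds at most $n^{O(1)}(1+\ell)e^{4\ell}$ to the clock.

The clock bound in (a) thus holds up to $\min\{t_*,t''\}$. By Lemma 5, $w-x=O(n^n\log n)$ up to that time. At $t''$, however, Lemma 6(d) and (8) would give $w-x\ge n^{n+3}$. So $t''$ does not occur by time $t_*$.

The bounds on $p$ and $x$ now follow from Lemma 6(a,b) and (8). At $t_*$, the actions other than the $a_j$ have total probability at most $2n^{-2}$, so $Y\le1/n$. ∎

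### A.3 Proofs of Section 3.1

A trajectory in $\mathcal M_n$ receives at most one nonzero reward, and only after its last decision. Let $\Psi_i\in[-1,1]$ be the discounted return of trajectory $i$. Then
$$\hat g=\frac1m\sum_i\Psi_i\xi_i,\qquad\hat H=\frac1m\sum_i\Psi_i(\xi_i\xi_i^\top+\nabla\xi_i).$$
Both are unbiased and have norm at most $S$. By (2), a nonzero step satisfies
$$\|\Delta\|\le2\sqrt{S/M_t},\qquad\eta:=1/\lambda\ge1/\sqrt{SM_t}.\tag{9}$$
By enlarging $C$, we may assume that $\|\Delta\|$ and $M_t^{-1/2}$ are below any fixed power of $1/n$.

Let $1_i(s)$ indicate that trajectory $i$ visits $s$, and $1_i(s,a)$ that it plays $a$ there. Put $\bar\Delta_{sa}=\Delta_{sa}-\sum_b\pi(b|s)\Delta_{sb}$. For $s\in\{0,\dots,n+1\}$,
$$v_{sa}=\frac1m\sum_i\Psi_i\Big[\big(1_i(s,a)-1_i(s)\pi(a|s)\big)\big(1+\langle\xi_i,\Delta\rangle\big)-1_i(s)\pi(a|s)\bar\Delta_{sa}\Big].\tag{10}$$
In particular $\sum_av_{sa}=0$.

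*All iterates are symmetric.* A trajectory that plays a stop has $\Psi_i=0$. So for two stops $a,b$ with equal logits, (2) and (10) give $(\lambda-\hat g_{sa})(\Delta_{sa}-\Delta_{sb})=0$. If $\Delta\ne0$, then
$$|\hat g_{sa}|\le(\lambda+S)\|\Delta\|=\lambda(\|\Delta\|+2S/M_t)<\lambda.$$
Hence $\Delta_{sa}=\Delta_{sb}$.

#### A.3.1 Proof of Lemma 1

Define
$$\hat V_s=\frac1m\sum_i\Psi_i1_i(s),\qquad\hat Z=\frac1m\sum_i|\Psi_i|\sum_s\sum_{a\ne a_s}1_i(s,a).$$
By (10), for $a\ne a_s$,
$$v_{sa}=-\pi(a|s)(\hat V_s+e_{sa})+b_{sa},\qquad|e_{sa}|\le n\alpha,\qquad\sum_s\sum_{a\ne a_s}|b_{sa}|\le2\hat Z.\tag{11}$$
Thus $\|v\|\le4(Y+\hat Z)$. Since $\mathbb E\hat Z\le Y$ and $\|v\|=M_t\|\Delta\|^2/2$,
$$\mathbb E\|\Delta\|^2\le16\sigma^2.\tag{12}$$

Call the batch *typical* if $\hat Z\le\alpha^2Y$ and $\hat V_s\ge2n\alpha$ for all $s\le n+1$. We claim that this fails with probability at most $\alpha^4$.

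Since $Y\le1/100$, we have $V(j)\ge0.7$ for $j\le n$, and $V(n+1)\ge n^{-36}/2$. So $\mathbb E\hat V_s=d(s)V(s)\ge4n\alpha$. By Hoeffding's inequality, the condition on the $\hat V_s$ fails with probability at most $Se^{-2mn^2\alpha^2}$.

Stops return zero, and a lure at a state $j\le n$ has a nonzero return with probability at most $\beta$. Hence $\mathbb E\hat Z\le\beta Y+p$.

- If $p\le\beta Y$, Markov's inequality gives $\mathbb P(\hat Z>\alpha^2Y)\le2\beta/\alpha^2$.
- If $Y\le\beta/m$, then $\mathbb P(\hat Z>0)\le mY\le\beta$.

Since $\beta=o(\alpha^6)$, the claim follows. By (12) and Cauchy–Schwarz,
$$\mathbb E\big[\|\Delta\|\,;\ \text{not typical}\big]\le4\alpha^2\sigma.\tag{13}$$

For a typical batch, (11) gives
$$v_{sa}\le2\alpha^2Y\quad(a\ne a_s),\qquad v_{sa_s}\ge n\alpha Y_s/2-2\alpha^2Y.$$
So $\alpha Y/4\le\|v\|\le8Y$. Since $\lambda=\sqrt{M_t\|v\|/2}$, we get
$$\sigma/2\le\eta Y\le\sigma\sqrt{8/\alpha}.$$
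Using $\sum_sY_s^2\ge Y^2/(n+2)$, it follows that
$$\frac{\langle\nabla Y,\Delta\rangle}Y\le\frac\eta Y\sum_sY_s\big(4\alpha^2Y-n\alpha Y_s/2\big)\le-\frac{\alpha\eta Y}4\le-\frac{\alpha\sigma}8.$$

For every batch, $|\langle\nabla Y,\Delta\rangle|\le2Y\|\Delta\|$ and $Y^+\le Y+\langle\nabla Y,\Delta\rangle+4Y\|\Delta\|^2$. Hence (12) and (13) give
$$\mathbb E[Y^+/Y]-1\le-(1-\alpha^4)\alpha\sigma/8+8\alpha^2\sigma+64\sigma^2\le-\alpha\sigma/10.$$
Likewise,
$$\mathbb E[(x^+-x)_+]\le2\alpha^2\sigma\sqrt{8/\alpha}+4\alpha^2\sigma\le7\alpha^{3/2}\sigma.\qquad∎$$

#### A.3.2 Proof of Theorem 1

All $o(1)$ terms refer to $n\to\infty$ and are uniform in $m$ and in the rule for $M_t$.

*Stage 1: SCRN follows an accurate sequence.* Call an iteration *good* if $\hat g$ and $\hat H$ are within $m^{-1/3}$ of their conditional means. The dimension is $n^{O(1)}=m^{o(1)}$. By entrywise Hoeffding bounds, an iteration is bad with conditional probability at most $e^{-m^{1/4}}$.

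Let $\tilde\theta_t$ be the sum of the good steps before time $t$. Let $T$ be the first time at which either $\|\theta_t-\tilde\theta_t\|>m^{-1/3}$, or the sequence of good steps reaches its time $t_*$ from Lemma 7.

We show by induction that the good steps before $T$ form a $\rho$-accurate symmetric sequence. Suppose this holds up to a good iteration $t<T$. By Lemma 7(a) and $\log m\ge n^{n+1}$, the clock is $m^{o(1)}$. By Lemma 5, all probabilities at $\tilde\theta_t$ are at least $m^{-o(1)}$. So is $\|\nabla J(\tilde\theta_t)\|$, because its go coordinate at state $0$ is $d\gamma p(1-p)$. Moreover,
$$\|v-\nabla J(\tilde\theta_t)-\nabla^2J(\tilde\theta_t)\Delta_t\|\le m^{-1/4}.$$
By (9) we may assume $\|\Delta_t\|\le\delta/(2B^2)$. Then Lemma 2 shows that the Hessian term uses at most half of the error allowed in Definition 3. The term $m^{-1/4}$ is below the other half. In particular $v\neq0$, so $\eta_t=1/\lambda$ is well defined. This completes the induction.

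It remains to control the bad steps. Since $M_t$ is chosen before the batch is drawn, (9) gives
$$\mathbb E\sum_{t<T,\text{ bad}}\|\Delta_t\|\le4\sqrt S\,e^{-m^{1/4}}\,\mathbb E\sum_{t<T,\text{ good}}M_t^{-1/2}\le4S\,e^{-m^{1/4}}m^{o(1)}.$$
So with probability $1-o(1)$, $\theta_t$ stays within $m^{-1/3}$ of $\tilde\theta_t$ up to $T$. On this event, Lemma 7 gives $p\le2/n$ at the trap for all $t\le T$. If $T=\infty$, we are done by (3). Otherwise, at time $T$ we have $Y\le2/n$ and $x\le-n^n+1$.

*Stage 2: $Y$ falls to $m^{-2}$.* Let $T'$ be the first time from $T$ on at which
$$Y\le m^{-2},\qquad Y>1/100,\qquad\text{or}\qquad x>-n^n/2.$$
Before $T'$ we have $p\le\beta Y$ at the trap, as the following two cases show.

- If $y\ge-n^n/4$, then $p\le e^{-n^n/4}z\le\beta Y$.
- Otherwise $w=-x-n^3y\ge n^{n+3}/4$, so $p\le e^{-n^{n+3}/4}\le m^{-3}\le\beta Y$.

Thus Lemma 1 applies, and $Y$ stopped at $T'$ is a nonnegative supermartingale. By the maximal inequality, it exceeds $1/100$ with probability at most $200/n$.

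Lemma 1 also gives $\mathbb E[\log(Y^+/Y)]\le-\alpha\sigma/10$. If $T'>T$, then $\log Y\in[-2\log m-1,\,0]$ throughout this stage. Optional stopping yields
$$\mathbb E\sum_{T\le t<T'}\sigma_t\le10(2\log m+1)/\alpha.$$
So the expected total increase of $x$ is at most $70\alpha^{1/2}(2\log m+1)$. This is $o(n^n)$, since $\log m\le4n^{n+2}$. Hence $x$ exceeds $-n^n/2$ with probability $o(1)$.

With probability $1-o(1)$, therefore, either $T'=\infty$ or $Y\le m^{-2}$ at time $T'$.

*Stage 3: $Y$ stays small.* By Lemma 1, $Y$ is a supermartingale as long as $Y\le\beta/m$. Started below $m^{-2}$, it ever exceeds $\beta/m$ with probability at most $1/(\beta m)=o(1)$.

In Stages 2 and 3 we have $p\le Y$. So with probability $1-o(1)$, $p\le1/100$ at the trap at all times. The theorem follows from (3). ∎

### A.4 Proofs of Section 3.2

*Proof of Theorem 2.* Set
$$\kappa=\frac\epsilon{4h},\quad\rho=\frac\kappa2,\quad\Gamma=\frac{10^3ShK^2}{\kappa^2},\quad I=\lceil h\log(4/\epsilon)\rceil,\quad W=\Gamma^{K^{I+1}}.$$
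Consider a $\rho$-accurate sequence, and let $E=\|V^*-V\|_\infty$. Apply Lemma 4 at all states simultaneously, to actions maximizing $Q_{t_0}(s,\cdot)$. States with one action are covered by Lemma 3(a).

One such round replaces $E$ by at most $\gamma E+2\kappa$, and $1+\tau$ by at most $\Gamma^K(1+\tau)^{K-1}$. After $I$ rounds, $E\le2\gamma^I+2h\kappa\le\epsilon$. Hence
$$1+\tau_t\le W\quad\text{up to the first time with }E\le\epsilon.\tag{14}$$

Before that time, Lemma 3(b) shows that all probabilities are at least $\pi_{\min}:=(12hW)^{-K}/K$. Also some advantage exceeds $\epsilon/h$, so $\|g\|\ge\pi_{\min}\epsilon/(hS)$. An additive error of norm $2W^{-3K}$ in $v$ therefore uses at most half of the error allowed in Definition 3.

The reward at time $t$ contributes $O((t+1)^2\gamma^t)$ to the norms of the gradient and the Hessian. So truncation at $\mathsf H=\lceil W\rceil$ causes a bias below $W^{-3K}/2$. The entries of the single-trajectory estimators are $O(\mathsf H^2)$.

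(i) By Hoeffding's inequality, with probability at least $0.99$, both estimators have error at most $W^{-3K}$ in all iterations $t\le MW$. For a suitable $M_0$, (2) then gives $\|\Delta_t\|\le\delta/(2B^2)$. By Lemma 2 and induction, the steps are $\rho$-accurate until $E\le\epsilon$. Each has $\eta_t\ge1/M$, so (14) gives the claim.

(ii) Take step size $\eta$ and group the steps into blocks of $b=\lceil\eta^{-1/2}\rceil$. A block moves $\theta$ by $b\eta v$. Here $v$ averages $b$ gradient estimates, taken within distance $O(\mathsf Hb\eta)$ of the start of the block.

Let $\eta\to0$. By Azuma's inequality, with probability tending to one, $\|v-g\|\le2W^{-3K}$ in each of the first $\lceil W/(b\eta)\rceil$ blocks. The block endpoints then form a $\rho$-accurate sequence until $E\le\epsilon$, and (14) applies. ∎

### A.5 Proofs of Section 4

*Proof of Theorem 3.* Take $N=\lceil(nR)^{C_\nu}\rceil$ disjoint copies of $\mathcal M_n$, with $C_\nu$ large. The objective is the average of the objectives of the copies. Below, $B,\delta,g$ and the Taylor polynomial $\mathcal T$ refer to one copy, and $\rho=\bar\Lambda^{-20}$. Zero steps are ignored.

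(i) Suppose that all copies have the same symmetric parameter. Let $\Delta=(\Delta^1,\dots,\Delta^N)$ be the next step. The optimality condition on the ball gives one multiplier $\lambda\ge0$ with
$$\nabla\mathcal T(\Delta^i)=\lambda\Delta^i\qquad\text{for all }i.$$
The shortest block has norm at most $R/\sqrt N\le\delta/(2B^2)$. By Lemma 2, the vector $v=\nabla\mathcal T(\Delta^i)$ of that block meets the conditions of Definition 3. In particular,
$$\lambda\ge\|g\|\sqrt N/(2R)>0.$$

On the complex ball of radius $R+1$, Lemma 2 gives $\|\nabla\mathcal T\|\le\nu(2BR)^\nu\|g\|$. By Cauchy's estimate, this number is a Lipschitz constant for $\nabla\mathcal T$ on the ball of radius $R$. For our $N$, it is less than $\lambda$.

So $\nabla\mathcal T(u)=\lambda u$ has only one solution in that ball. All blocks are therefore equal, and they are invariant under permutations of the stops. By induction, every copy follows the same $\rho$-accurate symmetric sequence.

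By Lemma 7 and (3), the gap is at least $1/4$ up to time $t_*$. At that time one logit is at most $-n^n$. Each step changes it by at most $1$, which proves (i).

(ii) Suppose again that the copies agree. The optimality condition is now
$$N^{-1}\nabla\mathcal T(\Delta^i)=\frac{M_t}{\nu!}\|\Delta\|^{\nu-1}\Delta^i.$$
If $\|\Delta\|>1$, taking norms and using Lemma 2 gives $\|\Delta\|\le\nu\,\nu!\,RB^\nu/\sqrt N\le1$, a contradiction. So $\|\Delta\|\le R$, and the argument of (i) applies.

Since $NM_t\ge\nu!$, the same condition gives $\|\Delta^i\|^\nu\le\|v\|$. Hence $\eta_t\le\|v\|^{1/\nu-1}$. By Lemma 3(c), $\|v\|^{-1}\le n^{O(1)}(1+\tau_t)$. Therefore $(1+\tau_t)^{1/\nu}$ grows by at most $n^{O(1)}$ per iteration.

Finally, $\log\tau_{t_*}\ge n^n\log n$ by Lemma 7(b). For large $n$, this forces $t_*\ge e^{n^n}$. ∎
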